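# The EM Algorithm with One Newton Step for the Gate Is Turing Complete on Mixtures of Two Linear Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan and Xu (1993) studied an EM algorithm for mixtures of experts in which the gating network takes one Newton (IRLS) step per iteration. They identified it as a variable metric ascent method and gave a local convergence rate. We show that this rate has no computable global counterpart. With two linear gaussian experts, exact arithmetic and any rational Newton step length in (0, 2), the algorithm can simulate an arbitrary two-counter program on a specially constructed training set, without ever decreasing the likelihood. If the program halts, the parameters converge linearly to a nondegenerate local maximum. If it does not, the likelihood converges to a strictly lower value. Hence there is one fixed training set on which the outcome of training is an undecidable function of the initial point. If the training set may depend on the whole computation, the simulation also succeeds with arbitrarily high probability from a standard normal initial gate, with the experts fitted to that gate. The results extend to an inner Newton loop with any fixed per-observation tolerance. They do not cover an exactly solved M step.

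## 1. Introduction

A mixture of experts divides a regression problem among simple models by means of a gating network (Jacobs, Jordan, Nowlan & Hinton, 1991). The EM algorithm (Dempster, Laird & Rubin, 1977) trains it by solving a least squares problem for each expert and a logistic regression for the gate (Jordan & Jacobs, 1994). The logistic regression has no closed form and is handled by Newton steps. Jordan and Xu (1993) analyzed the version with one such step per iteration. They wrote its update as a positive definite matrix $P$ times the gradient of the log likelihood, and derived a linear rate on regions where the Hessian is negative definite. Two practical questions remain. How long does it take to reach such a region? When is it safe to stop?

Later work gives answers under additional hypotheses. Yang and Ma (2011) related the local rate to the overlap of the experts, and Fruytier, Mokhtari and Sanghavi (2024) obtained conditional rates from a mirror descent formulation. Global guarantees exist for particular generative models and variants of EM (Kwon et al., 2019; Makkuva et al., 2019; Candocia, Varma & Davenport, 2026). On the negative side, the gate update can be unstable (Chen, Xu & Chi, 1999), and EM for gaussian mixtures can be trapped by poor maxima (Jin et al., 2016) or converge sublinearly (Dwivedi et al., 2020). The related $k$-means method can take exponential time (Vattani, 2011) and is PSPACE-complete to predict (Roughgarden & Wang, 2016). Doubly exponential lower bounds hold for certain learning rules in potential games (Anagnostides et al., 2026). All of these negative results are compatible with a computable bound on the convergence time.

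We prove that the algorithm of Jordan and Xu admits no such bound. The following statements hold for two linear experts, scalar output and any rational step length $0<\gamma<2$, with all parameters being updated.

- For every two-counter program there is a training set on which the algorithm executes the program, reading its input from the initial gate. The likelihood never decreases, and it leaves a certain plateau if and only if the program halts (Theorem 1).
- On one fixed training set, neither the limiting likelihood nor the sign of a limiting prediction can be computed from the initial point. No stopping rule can guarantee that the remaining gain is small (Corollary 1).
- If the input is built into the training set, the simulation succeeds with high probability from a standard normal gate with experts fitted to it (Theorem 2).

These are worst-case statements in exact arithmetic. The training sets are designed, not sampled from the model.

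The mechanism is the variable metric. When the gate is saturated, the gradient is exponentially small and $P$ is exponentially large. The gate then moves at a constant velocity, dictated by the least saturated data. A finite Newton step can pass control from one group of data to another, and we arrange for these handovers to follow the program.

Several ingredients are classical. The arithmetic encoding of counters is due to Minsky (1967); see also Conway (1972). Asarin, Maler and Pnueli (1995) computed with piecewise constant velocities, and Graça, Campagnolo and Buescu (2005) used contraction to remove simulation errors. Least squares with widely separated weights appears in Vavasis and Ye (1996). The closest universality results concern replicator dynamics in general games (Andrade, Frongillo & Piliouras, 2023) and a specially built smooth gradient field (Cardona, Miranda & Peralta-Salas, 2023). Here the model and its ascent algorithm are fixed in advance, and we choose only a finite training set and, in Theorem 1, the starting point.

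Section 2 describes the algorithm and constructs the training set. Section 3 proves the simulation theorem. Section 4 treats random initialization and inner loops, and Section 5 concludes.

## 2. Encoding a program in a mixture of two experts

### The model and the algorithm

Write $\bar{\mathbf x}=(1,\mathbf x)$. The model is

$$P(y|\mathbf x)=g\,\mathcal N(y;\boldsymbol\theta_1^T\bar{\mathbf x},\sigma_1^2)+(1-g)\,\mathcal N(y;\boldsymbol\theta_2^T\bar{\mathbf x},\sigma_2^2),\qquad g=g(u)=\frac1{1+e^{-u}},$$

where $u=\mathbf w^T\bar{\mathbf x}$ is the *logit*. The *prediction* at $\mathbf x$ is the mean of this density. Let $\boldsymbol\Theta$ collect all parameters, let $l$ be the log likelihood, and let $Q$ be the expected complete-data log likelihood. Let $r=r(\mathbf x,y)$ be the density of the first expert divided by that of the second.

**Algorithm 1** (Jordan & Xu, 1993)

1. (E step) For each observation compute $h_1=gr/(1-g+gr)$ and $h_2=1-h_1$.
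2. (M step) Replace $\sigma_j^2$ by the $h_j$-weighted mean squared residual of the current $\boldsymbol\theta_j$. Replace $\boldsymbol\theta_j$ by the $h_j$-weighted least squares fit. Add to $\mathbf w$ the vector
$$\Delta\mathbf w=\gamma\Big[\sum g(1-g)\bar{\mathbf x}\bar{\mathbf x}^T\Big]^{-1}\sum(h_1-g)\bar{\mathbf x}.$$

The value $\gamma=1$ gives the ordinary Newton step. In terms of the learning rate $\gamma_g$ of Jordan and Xu, $\gamma=\gamma_g$ if one softmax row is held at zero, and $\gamma=2\gamma_g$ if both rows are updated. By their Theorem 1, an iteration has the form

$$\boldsymbol\Theta\mapsto\boldsymbol\Theta+P(\boldsymbol\Theta)\nabla l(\boldsymbol\Theta),\tag{1}$$

where $P$ is smooth, symmetric and positive definite when the inputs span affinely.

### The gate update as a least squares problem

We specify a training set as a list of *sites*. Site $t$ has an input $\mathbf x_t$, a rational mass $N_t>0$, and a finitely supported response distribution $\nu_t$ with rational probabilities. A common factor in the masses does not affect the iteration, so clearing denominators gives an ordinary training set.

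Regard the logit $u_t$ as a linear form in $\mathbf w$. Then $\Delta\mathbf w$ minimizes $\sum_t\omega_t(\Delta u_t-\pi_t)^2$, with *weights* and *targets*

$$\omega_t=N_tg_t(1-g_t),\qquad \pi_t=\gamma\int\frac{r-1}{1-g_t+g_tr}\,d\nu_t.\tag{2}$$

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Let $S$ be a set of sites whose logits span all linear forms. For $t\notin S$ fix an expansion $u_t=\sum_{i\in S}c_{ti}u_i$. Comparing intercepts gives $\sum_ic_{ti}=1$, so $\|c_t\|\ge1$. The *leak* into $S$ is

$$\max_{i\in S}\ \sum_{t\notin S}\frac{\omega_t}{\omega_i}\,|c_{ti}|\,\|c_t\|.$$

**Lemma 1.** *Suppose that all targets are bounded by a constant and that the leak into $S$ is at most $\varepsilon$. Let $\hat\Delta\mathbf w$ solve the least squares problem on $S$ alone, with weights $\hat\omega_i$ and targets $\hat\pi_i$, where $|\omega_i/\hat\omega_i-1|\le\varepsilon$ and $|\pi_i-\hat\pi_i|\le\varepsilon$. For small $\varepsilon$,*

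$$\Delta u_i=\hat\Delta u_i+O(\varepsilon),\qquad i\in S.$$

*The constants depend only on the bound for the targets and on the linear relations among the logits in $S$.*

**Proof.** By Cramer's rule and the Cauchy–Binet formula, a weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal & Teboulle, 1990). Fitted values on $S$ are therefore at most a constant times the largest target in modulus, uniformly in the weights.

Put $R_t=\Delta u_t-\pi_t$ and $D=\max_{i\in S}|\Delta u_i|$. The normal equations $\sum_t\omega_tR_tu_t=0$ say that $\Delta\mathbf w$ solves the problem on $S$ with weights $\hat\omega_i$ and targets

$$\pi_i-\Big(\frac{\omega_i}{\hat\omega_i}-1\Big)R_i-\sum_{t\notin S}\frac{\omega_t}{\hat\omega_i}c_{ti}R_t.$$

Since $R_t=O(\|c_t\|(1+D))$ for $t\notin S$, these targets equal $\hat\pi_i+O(\varepsilon(1+D))$. Hence $\Delta u_i-\hat\Delta u_i=O(\varepsilon(1+D))$. For small $\varepsilon$ this gives $D=O(1)$, and the claim follows. □

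### A program as a sequence of motions

An instruction of a *two-counter program* does one of four things: it increments a counter, it tests a counter and decrements it if positive, it idles, or it halts. The next instruction may depend on the outcome of a test. There is a program for which halting from counter values $(c_1,0)$ is an undecidable property of $c_1$. Halting from $(0,0)$ is an undecidable property of the program (Minsky, 1967).

Fix a program. Insert idle instructions so that its flow chart has no cycle of length one or two. Arrange also that the only route to the halt instruction increments both counters and then executes two particular idle instructions.

Represent counter values $(c_1,c_2)$ by an integer $n=2^{c_1}3^{c_2}G$, with $G$ prime to 6. A *node* $q$ is an instruction together with a residue $i_q\in\{0,\dots,5\}$ of $n$ modulo 6. A nonhalting node determines the next instruction and a factor $a_q\in\{1,2,3,\frac12,\frac13\}$ by which $n$ is multiplied. The six nodes of the next instruction are said to *follow* $q$. Add two starting nodes $q_{-1},q_0$, each with residue 0 and factor 1. Only $q_0$ follows $q_{-1}$, and the nodes of the first instruction follow $q_0$.

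An *ordinary mode* is a pair $s=(p,q)$ of nonhalting nodes in which $q$ follows $p$. Its *live set* is $V_s=\{p,q\}$. Every halting computation ends with the same three nodes $p^-,p_H,q_H$, all of residue 0. Put $s^-=(p^-,p_H)$, and add a *halting mode* $H=(p_H,q_H)$ with $V_H=\{p_H\}$. A mode $(q,q')$ is a *successor* of $(p,q)$.

Let $\mathbf z\in R^d$ have a coordinate $z_q$ for each nonhalting node and a coordinate $z_s$ for each ordinary mode. Denote the unit vectors by $\mathbf e_q,\mathbf e_s$. Write $|\mathbf z|_s$ for the $\ell_1$ norm of the coordinates outside $V_s$. Each mode has a linear *score*

$$\lambda_s(\mathbf z)=\sum_qz_q-\alpha_s\sum_{q\notin V_s}z_q+\sum_{s'}A_{s,s'}z_{s'},\qquad \alpha_{(p,q)}=12(6-i_q)a_p\in[4,216],$$

where the first two sums run over nodes. We set $A_{s,s}=0$. If $s'=(q,q')$ is a successor of $s=(p,q)$, we set

$$A_{s',s}=(6-i_{q'})(6+i_{q'}-2a_qi_q)\ge-144.$$

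All other entries are $-1000$. For such a pair $s,s'$, direct substitution at $\mathbf z=z_p\mathbf e_p+z_q\mathbf e_q+\mathbf e_s$ gives

$$\lambda_s-\lambda_{s'}=(X-i_{q'})^2-(X-6)^2,\qquad X=a_q(6z_p+i_q).\tag{3}$$

Thus, if an integer $X$ decreases in steps of 6, mode $s$ outscores its successors until $X<6$. At that moment the successor with the correct residue takes the lead.

We now define an ideal trajectory. Let $q_1,q_2,\dots$ be the nodes of the computation from $n_1=n$, so that $n_{m+1}=a_{q_m}n_m$, and put $T_m=\lfloor n_m/6\rfloor$. Fix $\delta\in(0,\frac12)$ and $\rho\in(0,1)$, and let $T_0$ be any real number with $|6T_0-n|\le\frac12-\delta$. *Phase* $m\ge1$ uses the mode $s=s_m=(p,q)=(q_{m-2},q_{m-1})$. If this mode is ordinary, the phase lasts $T_m$ steps and visits

$$\mathbf Z^{m,j}=(T_{m-1}-j/a_q)\,\mathbf e_p+j\,\mathbf e_q+\rho^j\mathbf Y_m+(1-\rho^j)\,\mathbf e_s.\tag{4}$$

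Here $\mathbf Y_1=0$, and $\mathbf Y_{m+1}=(T_{m-1}-T_m/a_q)\mathbf e_p+\mathbf e_s$ is what phase $m$ leaves behind.

Along (4) we have $X=n_m-6j$, apart from an offset of at most $\frac12-\delta$ in the first phase. Consequently the coefficient of $\mathbf e_p$ in $\mathbf Y_{m+1}$ has modulus at most 3, and $\mathbf Z^{m,T_m}=\mathbf Z^{m+1,0}+O(\rho^{T_m})$. If the computation halts, its last ordinary phase ends at $T_m\mathbf e_{p_H}+\mathbf e_{s^-}+O(\rho^{T_m})$.

**Lemma 2.** *There is $c>0$ such that, if $T_m$ is sufficiently large, $0\le j<T_m$ and $s'\ne s=s_m$, then at $\mathbf Z=\mathbf Z^{m,j}$*

$$(\lambda_s-\lambda_{s'})(\mathbf Z)\ge c\,\big(1+|\mathbf Z|_{s'}+\min(j,T_m-j)\big).$$

**Proof.** Put $\Gamma=\lambda_s-\lambda_{s'}$. Then

$$\Gamma(\mathbf Z)=\alpha_{s'}\sum_{v\in V_s\setminus V_{s'}}Z_v+\rho^j\Gamma(\mathbf Y_m)+(1-\rho^j)\Gamma(\mathbf e_s).$$

The set $V_s\setminus V_{s'}$ is nonempty, because the flow chart has no short cycles. Moreover $Z_q=j$, $Z_p\ge(T_m-j)/3-3$, and the other coordinates are bounded. It therefore suffices to prove $\Gamma(\mathbf Z)\ge\delta$.

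Let $j\le T_m/2$. If $p\notin V_{s'}$, the large coordinate $Z_p$ gives the bound. Otherwise $m\ge2$ and $q\notin V_{s'}$, so $\Gamma(\mathbf e_s)=1000$ and $\Gamma$ does not involve $z_p$. If $s'$ is $s_{m-1}$ or one of its successors, apply (3) at the end of phase $m-1$. There $X$ is within $\frac12-\delta$ of $i_q$, which gives $\Gamma(\mathbf Y_m)\ge2\delta$. For any other $s'$ we have $\Gamma(\mathbf Y_m)\ge1000-144-3\cdot216>1$.

Let $j>T_m/2$. If $q\notin V_{s'}$, the large coordinate $Z_q$ gives the bound. Otherwise we may replace $\rho^j$ by zero, with an error below $\delta$. For a successor of $s$, (3) and $X\ge\frac{11}2+\delta$ give at least $2\delta$. For any other $s'$ we obtain $\alpha_{s'}Z_p+1000>1$. □

We also need coordinates adapted to halting. Fix an integer $T^\circ$ so large that $\lambda_H$ is positive and exceeds every other score at $\mathbf Z^\circ=T^\circ\mathbf e_{p_H}+\mathbf e_{s^-}$. This is possible because the lead over $s'$ grows with $T^\circ$ if $p_H\notin V_{s'}$, and is at least $A_{H,s^-}=36$ otherwise.

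Complete $\mathbf f_1=\mathbf e_{p_H}$ to a rational basis by vectors $\mathbf f_2,\dots,\mathbf f_d$ whose mean is $\mathbf Z^\circ$. Take them so near $\mathbf Z^\circ$ that they satisfy the same strict inequalities. Write $\mathbf z=\sum_i\xi_i\mathbf f_i$. Since $\lambda_H(\mathbf f_1)=1$, the score $\lambda_H$ has a positive coefficient on every $\xi_i$.

### The training set

The *nominal experts* have constant means $+1$ and $-1$ and variance 2, so that $r=e^y$. Let $\nu_-$ give probabilities $\frac13,\frac23$ to the responses $-3,0$. Let $\nu_+$ give probabilities $\frac1{16},\frac{14}{16},\frac1{16}$ to $-5,-1,3$. Both distributions have mean $-1$ and variance 2, and

$$\int e^yd\nu_-<1<\int e^yd\nu_+.$$

A mixture $\nu$ of these two is determined by its *drift* $b=\gamma\int(e^y-1)d\nu$. Call $b$ *admissible* if the mixing proportion is rational. Near zero, the admissible drifts form a coset of $\beta\mathbb Q$, where $\beta=\gamma\int e^yd(\nu_+-\nu_-)$. Define

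$$F_b(u)=u+\gamma\int\frac{e^y-1}{1+g(u)(e^y-1)}\,d\nu.$$

Then $\partial_uF_b<1$. As $u\to-\infty$, both partial derivatives tend to 1 and $F_b(u)-u\to b$, uniformly in $b$. We make the following choices in order.

1. Choose $\delta_0>0$ with $e^{4\delta_0}<2/\gamma$. Choose $\bar u<0$ such that, for $u\le\bar u$, both partial derivatives of $F_b(u)$ are at least $\frac12$ and $|F_b(u)-u-b|\le\delta_0/2$.
2. Choose admissible drifts $b_0,b_*,b_1,b_2$ near zero with $b_0<2b_*<0<b_1<b_2$, and put $b_3=2b_2-b_*$. Take them so small that $b_3$ is admissible, $b_3\le\delta_0/2$ and $F_{b_3}(\bar u)<\bar u$. The maps $F_{b_1},F_{b_2},F_{b_3}$ then have fixed points $u_1^\circ<u_2^\circ<u_3^\circ<\bar u$.
3. Choose a small positive $\kappa\in\beta\mathbb Q$, and use $\rho=1-\kappa$ in (4).
4. Choose a sufficiently small positive $\eta\in\beta\mathbb Q$, and a rational $\mu$ with $|\ln\mu-\eta|\le\eta^2$.
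5. Choose a sufficiently large integer $\Lambda$.

From now on, $c$, $C$ and the constants in $O(\cdot)$ may depend on the program, on $\gamma$ and $\delta$, and on choices 1–3. They do not depend on $\eta$, $\Lambda$, $n$ or the iteration number. They come from estimates on finitely many rational matrices and elementary functions, so all five choices can be made effectively.

The input dimension is $d+1$, and we write $\mathbf w=(w_0,\tau,\mathbf z)$. Put

$$L_s=w_0+\Lambda\lambda_s(\mathbf z),\qquad u_*=w_0+\tau.$$

A logit, viewed as a linear form in $\mathbf w$, specifies an input. A drift specifies a response distribution. The sites are as follows.

| Group | Logit | Mass | Drift |
|---|---|---|---|
| each ordinary mode $s=(p,q)$ | $L_s$ | 1 | $b_0+2(d-2)\kappa$ |
| | $L_s-z_p$ | 1 | $b_0+\eta/a_q$ |
| | $L_s-z_q$ | 1 | $b_0-\eta$ |
| | $L_s\pm z_s$ | $\mu^{\mp1}$ | $b_0-\kappa$ |
| | $L_s\pm z_v$ for $v\ne p,q,s$ | 1 | $b_0-\kappa$ |
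| halting mode | $L_H-\xi_i$ for $1\le i\le d$ | 1 | $b_1$ |
| | $L_H$ | 1 | $b_2$ |
| | $2L_H-u_*$ | 1 | $b_3$ |
| the *mask* | $u_*$ | $1/\Lambda$ | $b_*$ |

The mask will supply enough gain in $Q$ to cover the losses at handovers.

Finally we add *anchors*, which hold the experts in place. They have mass $\Lambda$ and inputs $\pm\Lambda^2\mathbf a$, where $\mathbf a$ ranges over the $d+2$ affinely independent points $(1,\mathbf 0)$, $(2,\mathbf 0)$ and $(1,\mathbf e_v/6)$. The lower anchors (minus sign) have response distribution $\nu_-$. The upper anchors have its reflection in zero.

We express the experts in terms of the rescaled input $\mathbf x/\Lambda^2$, which is bounded at all sites. Let $\boldsymbol\vartheta$ collect their coefficients and variances, and let $\boldsymbol\vartheta^\circ$ be the nominal value. The *hard partition* assigns the upper anchors to expert 1 and all other sites to expert 2. Its log likelihood $l_{\rm hard}(\boldsymbol\vartheta)$ is maximized at $\boldsymbol\vartheta^\circ$, since every site has the nominal mean and variance of its expert. Call the maximum $l_0$.

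**Lemma 3.** *Suppose that $\|\boldsymbol\vartheta-\boldsymbol\vartheta^\circ\|\le1$, that all logits in the table are negative, and that*

$$1+|u_*|+\|\mathbf z\|\le3\tau.\tag{5}$$

*Then the following hold.*

(i) *The upper anchors have logits at least $\Lambda^2\tau/3$, and the lower anchors at most $-\Lambda^2\tau/3$. If $S$ consists of sites from the table and the expansion coefficients are $O(\Lambda^3)$, the anchors contribute at most $e^{-\Lambda\tau}$ to the leak.*

(ii) *All targets are $O(1)$. At a site of drift $b$ in the table, $\pi_t=F_b(u_t)-u_t+O(\|\boldsymbol\vartheta-\boldsymbol\vartheta^\circ\|)$.*

(iii) *With $E=\Lambda^{-1}\sum_tN_te^{-|u_t|}=O(1/\Lambda)$, the updated experts satisfy $\|\boldsymbol\vartheta'-\boldsymbol\vartheta^\circ\|=O(E+\|\boldsymbol\vartheta-\boldsymbol\vartheta^\circ\|^2)$.*

**Proof.** Condition (5) gives $\tau\ge\frac13$, $|w_0|\le4\tau$ and $\mathbf a^T(\tau,\mathbf z)\ge\tau/2$. The logits in the table are $O(\Lambda\tau)$. This proves (i).

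At every observation, $\ln r=y+O(\|\boldsymbol\vartheta-\boldsymbol\vartheta^\circ\|)$. Together with (2), this proves (ii).

It also shows that the posteriors at site $t$ differ from the hard partition by $O(e^{-|u_t|})$. Divide the sums in the expert updates by $\Lambda$. They differ from their hard-partition values by $O(E)$, and the anchors make the Gram matrices uniformly positive definite. Under the hard partition the new coefficients are exactly nominal, and the new variances are $2+O(\|\boldsymbol\vartheta-\boldsymbol\vartheta^\circ\|^2)$. This proves (iii). □

Since $\tau=u_*-L_s+\Lambda\lambda_s(\mathbf z)$, the coefficient bound in (i) holds for every set $S$ used below.

## 3. Theoretical analysis of the iteration

**Theorem 1.** *Given a two-counter program and rational numbers $\gamma\in(0,2)$ and $\delta\in(0,\frac12)$, one can compute a rational training set of the form above and a test input $\mathbf x^\dagger$ with the following properties.*

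*The log likelihood has a local maximum $\boldsymbol\Theta^*$ with negative definite Hessian, at which $l\ge l_0+1$ and the prediction at $\mathbf x^\dagger$ exceeds $0.9$.*

*Let $n=2^{c_1}3^{c_2}G$, with $G\ge\Lambda^2$ prime to 6. Start Algorithm 1 at any point satisfying*

$$\begin{gathered}|6z_{q_{-1}}/\eta-n|\le\tfrac12-\delta,\qquad |z_v|\le\eta^2\quad(v\ne q_{-1}),\\ u_*\le-\Lambda,\qquad L_{s_1}\le\tfrac32u_*,\qquad\|\boldsymbol\vartheta-\boldsymbol\vartheta^\circ\|\le1/\Lambda.\end{gathered}\tag{6}$$

*Then:*

(i) *No iteration decreases $Q$, and hence none decreases $l$.*

(ii) *If the program does not halt from $(c_1,c_2)$, then $l(\boldsymbol\Theta^{(k)})$ increases to $l_0$, and the prediction at $\mathbf x^\dagger$ tends to $-1$.*

(iii) *If it halts after $T$ steps, then $l(\boldsymbol\Theta^{(k)})<l_0$ for $k\le T$, and $\boldsymbol\Theta^{(k)}$ converges linearly to $\boldsymbol\Theta^*$.*

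**Proof.** We follow the trajectory in parts (a)–(c), prove monotonicity in (d), and evaluate the limits in (e).

**(a) The ordinary phases.** Take $T_0=z_{q_{-1}}^{(0)}/\eta$. Every phase has length $T_m\ge\Lambda^2/7$, so Lemma 2 applies. Let iteration $k$ correspond to step $j$ of phase $m$, with mode $s=(p,q)$. We prove by induction that

$$\|\mathbf z-\eta\mathbf Z^{m,j}\|\le\eta^{3/2},\qquad u_*\le-\Lambda+b_*k/2,\qquad L_s\le\tfrac32u_*.\tag{7}$$

This holds initially by (6). Assume that it holds up to iteration $k$.

*The leak.* The sum $z_p+z_q$ is at least $c\eta\Lambda^2$. All coordinates are at least $-O(\eta)$, and those outside $V_s$ are $O(\eta)$. Hence $\lambda_s(\mathbf z)\ge\|\mathbf z\|/2$, and

$$\tau=u_*-L_s+\Lambda\lambda_s(\mathbf z)\ge\tfrac12|u_*|+\tfrac12\Lambda\|\mathbf z\|.$$

This gives (5).

Let $S$ consist of the mask and the sites of $s$. For $s'\ne s$, Lemma 2 and (7) give

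$$\Gamma:=(\lambda_s-\lambda_{s'})(\mathbf z)\ge c\big(\eta+|\mathbf z|_{s'}+\eta\min(j,T_m-j)\big).\tag{8}$$

Apart from $2L_H-u_*$, a site of $s'$ has logit $u_t=L_s-\Lambda\Gamma+\phi_t(\mathbf z)$. Here $\phi_t$ is a linear form independent of $\Lambda$. Its restriction to the coordinates in $V_{s'}$ is either 0 or $-z_v$ for a single $v$.

Expand $u_t$ in the logits $L_s$ and $L_s-z_v$, with coefficients $O(\Lambda)$. We claim that

$$u_t-u_i\le C-\Lambda\Gamma/2\tag{9}$$

for $u_i=L_s$ and for each $u_i$ that occurs in the expansion. Indeed, $\phi_t\le1+C|\mathbf z|_{s'}$. By (8), this settles $L_s$, and it settles $L_s-z_v$ unless $v\in V_s\cap V_{s'}$. In that remaining case $\Gamma$ does not involve $z_v$. So $L_s-z_v$ occurs only if $\phi_t=-z_v+O(|\mathbf z|_{s'})$, and then $z_v$ cancels in (9).

The logit $2L_H-u_*=L_s-2\Lambda\Gamma-(u_*-L_s)$ satisfies (9) for the same reasons, including against $u_i=u_*$.

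Thus every logit in the table other than $u_*$ is at most $\frac32u_*+C$. By Lemma 3, the leak into $S$ is at most

$$C\Lambda^3\exp\{-c\Lambda\eta(1+\min(j,T_m-j))\}+e^{u_*}.$$

We also have $E\le e^{u_*}$, which decays geometrically by (7). Lemma 3(iii) then shows that the expert errors $\|\boldsymbol\vartheta-\boldsymbol\vartheta^\circ\|$, summed over all iterations so far, are $O(1/\Lambda)$.

Apply Lemma 1 with $\hat\omega_i=N_ie^{u_i}$ and with the drifts as the targets $\hat\pi_i$. The sum of the resulting errors $\varepsilon_k$ over a phase is $O(1/\Lambda)$, however long the phase is. We take $\Lambda$ so large that this sum is at most $\eta^3$.

*The reduced problem.* Use $(L_s,u_*,\mathbf z)$ as coordinates. For $v\notin V_s$ put $\psi_v=z_v$, except that $\psi_s=z_s-\ln\mu$. Relative to the site $L_s$, the sites $L_s\pm z_v$ have weights $e^{\pm\psi_v}$. Write $\hat\Delta L_s=b_0+\chi$.

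Each of $u_*,z_p,z_q$ occurs in just one site of $S$, so those three sites are fitted exactly:

$$\hat\Delta u_*=b_*,\qquad\hat\Delta z_p=-\eta/a_q+\chi,\qquad\hat\Delta z_q=\eta+\chi.\tag{10}$$

The normal equations for $z_v$ and for $L_s$ give

$$\hat\Delta z_v=-(\kappa+\chi)\tanh\psi_v,\qquad \chi=\frac{2\kappa\sum_v(1-\operatorname{sech}\psi_v)}{1+2\sum_v\operatorname{sech}\psi_v}=O(\|\boldsymbol\psi\|^2),\tag{11}$$

where $v$ runs over the $d-2$ coordinates outside $V_s$.

*Error correction.* By (7), $\|\boldsymbol\psi\|=O(\eta)$. By (11), the true update satisfies

$$\boldsymbol\psi'=\rho\boldsymbol\psi+O(\|\boldsymbol\psi\|^3+\varepsilon_k),\qquad\|\boldsymbol\psi'\|\le(1-\kappa/2)\|\boldsymbol\psi\|+O(\varepsilon_k).$$

Over a phase, therefore, $\sum\|\boldsymbol\psi\|=O(\eta)$ and $\sum|\chi|=O(\eta^2)$.

Compare this and (10) with (4). After $j$ steps of a phase, the error $z_v-\eta Z_v$ of a live coordinate has changed by $O(\eta^2)$. The error of any other coordinate is $\rho^j$ times its initial value, plus $O(\eta^2)$. At the end of the phase the latter error is $O(\eta^2)$, regardless of the earlier history.

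No coordinate is live in three consecutive phases. So all errors remain $O(\eta^2)$, uniformly in time. For small $\eta$ this proves the first inequality of (7) at iteration $k+1$. The second follows from (10).

For the third, note that $L_s-\frac32u_*$ falls by at least $|b_*|/4$ at each step, and so by at least $c\Lambda^2$ over a phase. Passing to the next mode raises it by only $O(\Lambda)$, because the difference of the two scores does not involve the one large coordinate $z_q$. This completes the induction.

**(b) After the program halts.** Let $S_H$ be the set of $d+2$ sites of the halting mode. Their logits form a basis. We prove that (5) and the following conditions hold from the end of the last ordinary phase onward:

$$u_t\le\bar u\ \ (t\in S_H),\qquad\xi_i\ge\eta/d,\qquad u_*\le\max(L_H,-\Lambda),\qquad\|\boldsymbol\vartheta-\boldsymbol\vartheta^\circ\|=O(1/\Lambda).\tag{12}$$

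They hold on entry by the estimates in (a). At that time $L_H\le\frac32u_*$, the coordinate $\xi_1$ is large, and $\xi_i=\eta/(d-1)+O(\eta^2)$ for $i\ge2$.

Assume (5) and (12). For an ordinary mode $s'$, put $\Gamma=(\lambda_H-\lambda_{s'})(\mathbf z)$. By the choice of the basis, $\Gamma\ge c\sum_{i\ge2}\xi_i\ge c\eta$. If $p_H\notin V_{s'}$, then also $\Gamma\ge c\xi_1$. If $p_H\in V_{s'}$, then $\Gamma$ does not involve $\xi_1$, and the coefficient of $\xi_1$ in $\phi_t$ is 0 or $-1$. In both cases (9) holds for $L_H$ and for each $L_H-\xi_i$ occurring in the expansion of $u_t$.

The ordinary sites and the anchors thus contribute $O(1/\Lambda)$ to the leak. Lemma 3(iii) preserves the bound on the experts. It remains to account for the mask, and there are two cases.

If $u_*>L_H$, all logits in $S_H$ lie below $u_*\le-\Lambda$. Apply Lemma 1 to $S_H$ together with the mask, using the true weights. The targets equal the drifts up to $O(1/\Lambda)$, and the drifts can be fitted exactly because $b_3=2b_2-b_*$. Each of these logits therefore moves by its drift, up to $O(1/\Lambda)$. In particular, $u_*$ decreases.

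If $u_*\le L_H$, the mask's logit is a combination of $L_H$ and $2L_H-u_*$, and it exceeds neither. Its mass is $1/\Lambda$, so it contributes $O(1/\Lambda)$ to the leak into $S_H$. Apply Lemma 1 to $S_H$.

In both cases a site $t\in S_H$ of drift $b$ obeys

$$u_t'=F_b(u_t)+O(1/\Lambda).\tag{13}$$

Since $F_b(u_t)\le F_b(\bar u)<\bar u$, the first condition of (12) persists. For $\tilde u\le u\le\bar u$ and $\tilde b<b$ we have

$$F_b(u)-F_{\tilde b}(\tilde u)\ge(b-\tilde b)/2.$$

Applied to $L_H$ and $L_H-\xi_i$, this preserves the second condition. Applied to $2L_H-u_*$ and $L_H$, it shows that $u_*\le L_H$ persists once it holds. This gives the third condition.

To verify (5), fix $\underline u<u_2^\circ$ such that $F_{b_2}(u)-u\ge(b_1+b_2)/2$ for $u\le\underline u$. While $L_H\le\underline u$, every $\xi_i$ grows by at least $c$ per step. Then $\tau=u_*-L_H+\Lambda\lambda_H$ grows by at least $c\Lambda-C$, while $|u_*|+\|\mathbf z\|$ changes by $O(1)$. So (5) persists.

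Once $L_H>\underline u$, this inequality remains true by (13). We then have $\underline u<L_H\le2L_H-u_*\le\bar u$. Hence $u_*=O(1)$ and $\tau\ge c\Lambda\sum_i\xi_i-C$, which again gives (5). This completes the induction.

**(c) Convergence after halting.** For $u\le\bar u$ and $i=1,2,3$,

$$|F_{b_i}(u)-u_i^\circ|\le|u-u_i^\circ|-c\min(1,|u-u_i^\circ|).$$

Use $((u_t)_{t\in S_H},\boldsymbol\vartheta)$ as coordinates. Let $\boldsymbol\Theta^\circ$ be the point where each logit is at its fixed point and the experts are nominal. By (12) and (13), the trajectory comes within $O(1/\Lambda)$ of $\boldsymbol\Theta^\circ$.

On a fixed small neighborhood of $\boldsymbol\Theta^\circ$ we have $\xi_i\ge c$. There the gates and posteriors of the ordinary sites and anchors agree with the hard partition up to terms exponentially small in $\Lambda$, and so do their derivatives. The mask has mass $1/\Lambda$. The sites in the table have rescaled inputs $O(1/\Lambda)$ and carry a fraction $O(1/\Lambda)$ of the total mass.

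The iteration is therefore within $O(1/\Lambda)$, in the $C^1$ norm, of the following map, which does not depend on $\Lambda$:

- Each logit in $S_H$ moves by its own target, with the experts evaluated at input zero.
- The expert coefficients become nominal.
- Each variance becomes 2 plus a quadratic form in the old coefficient errors.

This map fixes $\boldsymbol\Theta^\circ$. Its Jacobian there is block triangular, with eigenvalues 0 and $F'_{b_i}(u_i^\circ)\in[\frac12,1)$. In a suitable norm it contracts a fixed ball about $\boldsymbol\Theta^\circ$, and for large $\Lambda$ so does the true iteration. The trajectory enters this ball and converges linearly to its unique fixed point $\boldsymbol\Theta^*=\boldsymbol\Theta^\circ+O(1/\Lambda)$. This fixed point exists whether or not the program halts.

By (1), $\nabla l(\boldsymbol\Theta^*)=0$, and $I+P\nabla^2l$ has spectral radius below one at $\boldsymbol\Theta^*$. So the eigenvalues of $P^{1/2}(\nabla^2l)P^{1/2}$ lie in $(-2,0)$, and the Hessian is negative definite.

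**(d) Monotonicity.** The function $Q$ is the sum of an expert part and a gate part $Q_g$. The variance update maximizes the expert part at the old coefficients, and the coefficient update then maximizes it at the new variances. So the expert part does not decrease.

No logit changes sign along the trajectory, so $g_t(1-g_t)$ is monotone along each step. Taylor's theorem gives

$$\Delta Q_g\ge\sum_t\Big(\frac{\omega_t}\gamma-\frac{\max(\omega_t,\omega_t')}2\Big)(\Delta u_t)^2,\tag{14}$$

where primes denote values after the step. Since $\gamma<2$, each term is at least $-\frac12\omega_t'(\Delta u_t)^2$.

During an ordinary phase the mask's weight decreases, so its term is at least $c\Lambda^{-1}e^{u_*}$. Every other site has $\omega'_t=O(e^{3u_*/2})$ and $\Delta u_t=O(\Lambda^3)$. Since $u_*\le-\Lambda$, the sum is positive.

After halting, let $S$ consist of $S_H$ and the mask. By (13), $|\Delta u_i|\le4\delta_0$ for $i\in S$, so $\omega_i'\le e^{4\delta_0}\omega_i$. For $t\notin S$, the Cauchy–Schwarz inequality gives $(\Delta u_t)^2\le\|c_t\|\sum_i|c_{ti}|(\Delta u_i)^2$. Let $\varepsilon'=O(1/\Lambda)$ be the leak into $S$ after the step. Then (14) yields

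$$\Delta Q_g\ge\Big(\frac1\gamma-\frac{(1+\varepsilon')e^{4\delta_0}}2\Big)\sum_{i\in S}\omega_i(\Delta u_i)^2\ge0.$$

The gain in $l$ is at least the gain in $Q$ (Dempster et al., 1977). This proves (i).

**(e) Likelihoods and predictions.** We have

$$l=l_{\rm hard}(\boldsymbol\vartheta)+\sum_tN_t\int\ln(1-g_t+g_tr)\,d\nu_t,\tag{15}$$

with the integrand replaced by $\ln(g_t+(1-g_t)/r)$ at the upper anchors.

During the ordinary phases the mask contributes at most $-c\Lambda^{-1}e^{u_*}$, because $b_*<0$. The other sites contribute $O(e^{3u_*/2})$. Hence $l<l_0$ throughout these phases, which last longer than the computation. If they never end, then $u_*\to-\infty$ and $\boldsymbol\vartheta\to\boldsymbol\vartheta^\circ$, so $l\to l_0$.

At $\boldsymbol\Theta^*$ we have $l_{\rm hard}=l_0-O(1/\Lambda)$, since $l_{\rm hard}$ has zero gradient at $\boldsymbol\vartheta^\circ$ and Hessian $O(\Lambda)$. For $t\in S_H$, the function $g\mapsto\int\ln(1-g+ge^y)d\nu_t$ is strictly concave, vanishes at zero, and is stationary at the gate value of $\boldsymbol\Theta^\circ$. Its value there is thus a positive constant. The remaining sites contribute $O(1/\Lambda)$ to (15).

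So $l(\boldsymbol\Theta^*)-l_0\ge c$. Multiplying all masses by a suitable integer clears the denominators and makes this difference at least 1.

Finally, choose an integer $J$ with $u_2^\circ+J(u_2^\circ-u_1^\circ)\ge5$, and let $\mathbf x^\dagger$ have logit $L_H+J\xi_2$. At $\boldsymbol\Theta^*$ the prediction is at least $2g(5)-1-O(1/\Lambda)>0.9$. During the ordinary phases, $\xi_2=O(|\mathbf z|_H)$ and (8) show that this logit is at most $L_s$. If the program never halts, the logit tends to $-\infty$ and the prediction tends to $-1$. This proves (ii) and (iii). □

In the halting case, the spectrum found in part (c) is exactly what the local theorem of Jordan and Xu requires. The obstruction lies in the time taken to reach the region where that theorem applies.

**Corollary 1.** *For each rational $\gamma\in(0,2)$ there are a fixed rational training set and a computable sequence of rational initial points $\boldsymbol\Theta_e$, from each of which the likelihood under Algorithm 1 is nondecreasing and convergent, such that:*

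(i) *Given $e$, no algorithm decides whether the parameters converge, finds the sign of the limiting prediction at $\mathbf x^\dagger$, or computes $\lim_kl(\boldsymbol\Theta^{(k)})$ to within $\frac13$.*

(ii) *No computable function $k(e)$ satisfies $l(\boldsymbol\Theta^{(k(e))})\ge\lim_kl(\boldsymbol\Theta^{(k)})-1$ for all $e$.*

**Proof.** Apply Theorem 1 to a program whose halting from $(e,0)$ is undecidable. Take $n=2^e5^\Lambda$, and let $\boldsymbol\Theta_e$ be a rational interior point of (6). In the nonhalting case $u_*\to-\infty$, so each quantity in (i) distinguishes the two cases. By Theorem 1(iii), a function as in (ii) would bound the halting time whenever it is finite, and would therefore decide halting. □

## 4. Variants of the algorithm

### Random initialization

Condition (6) describes a special set of starting points. We now remove the need to choose one. In a *random split* initialization, $\mathbf w^{(0)}$ is standard normal, and the two experts are the weighted maximum likelihood fits with weights $g$ and $1-g$.

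**Theorem 2.** *Given a two-counter program and rational numbers $\gamma\in(0,2)$ and $\epsilon\in(0,1)$, one can compute a rational training set, with $l_0$, $\boldsymbol\Theta^*$ and $\mathbf x^\dagger$ as in Theorem 1, for which the following holds. With probability at least $1-\epsilon$, Algorithm 1 started from a random split satisfies conclusions (i)–(iii) of Theorem 1 for the computation from $(0,0)$, up to exchanging the labels of the experts.*

**Proof.** Prefix the program with instructions that empty both counters. Its halting then does not depend on $n$. Apply Theorem 1 to the new program, with $\delta=\epsilon/8$.

Let $\mathbf w_0=(1,0,\mathbf 0)$, and let $\mathbf w_1$ be the gate with $\mathbf z=\mathbf e_{q_{-1}}$, $u_*=-1$ and $L_{s_1}=-2$. Complete these to a rational basis by gates $\mathbf w_2,\dots,\mathbf w_{d+1}$ that have $z_{q_{-1}}=0$. For a large integer $D$, replace each input $\mathbf x$ by

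$$\big(D\,\mathbf w_1^T\bar{\mathbf x},\ D^{-1}\mathbf w_2^T\bar{\mathbf x},\ \dots,\ D^{-1}\mathbf w_{d+1}^T\bar{\mathbf x}\big).$$

Algorithm 1 commutes with invertible affine changes of the input. A gate $(v_0,\dots,v_{d+1})$ for the new data corresponds to the gate

$$v_0\mathbf w_0+Dv_1\mathbf w_1+D^{-1}\sum_{i\ge2}v_i\mathbf w_i$$

for the old data. Exchanging the experts reverses the sign of the gate, so we may assume $v_1>0$.

Choose $R$ such that, with probability at least $1-\epsilon/4$, all $|v_i|\le R$ and $v_1\ge1/R$. Choose an integer $M$ with $2^{-M}+3^{-M}\le\epsilon/4$.

Let $n$ be the integer nearest to $6Dv_1/\eta$. As $D\to\infty$, the law of $6Dv_1/\eta$ modulo $6^M$ tends to the uniform law in total variation. The rate is computable, because the density of $v_1$ has bounded variation. For large $D$, therefore, outside an event of probability $2\delta+\epsilon/4+\epsilon/4=3\epsilon/4$, we have $|6Dv_1/\eta-n|\le\frac12-\delta$, and neither $2^M$ nor $3^M$ divides $n$.

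Outside the two exceptional events, and for large $D$, the part of $n$ prime to 6 is at least $n/6^M\ge\Lambda^2$, and all the conditions on the gate in (6) hold. By the estimates in part (a) of the previous proof, the initial weights $g$ and $1-g$ then agree with the hard partition up to $E\le e^{-\Lambda}$. The argument of Lemma 3(iii) puts the fitted experts within $O(e^{-\Lambda})$ of $\boldsymbol\vartheta^\circ$. So (6) holds, and Theorem 1 applies. □

As in Corollary 1, it follows that no computable function of the training set bounds the median number of iterations needed, from a random split, to come within 1 of the supremum of $l$ along the run. Since $\epsilon$ is arbitrary, any prescribed number of independent restarts can be made to behave in the same way.

### Inner loops and step halving

Implementations often repeat the Newton step within an M step. They halve any step that would decrease $Q_g$, and stop once a step gains little.

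**Corollary 2.** *Fix a rational tolerance $\epsilon_0>0$. Theorems 1 and 2 and Corollary 1 remain true if the gate is updated by such a loop, with or without step halving, provided the loop stops after the first step that gains less than $\epsilon_0$ per observation. The training set then depends also on $\epsilon_0$.*

**Proof.** Along our trajectories the first Newton step does not decrease $Q_g$, so it is never halved. Use the masses as they were before the final rescaling. By the concavity of $Q_g$ and the least squares characterization (2), the gain is at most

$$\gamma^{-1}\sum_t\omega_t(\Delta u_t)^2\le\gamma^{-1}\sum_t\omega_t\pi_t^2=O(1).$$

The total mass exceeds $\Lambda$. For large $\Lambda$ the loop therefore stops after one step, and the trajectory is that of Algorithm 1. □

## 5. Concluding remarks

The variable metric identified by Jordan and Xu lets the gate keep moving at full speed where the gradient is negligible. We have shown that, with one Newton step per iteration, this motion can carry out any computation while the likelihood rises monotonically. Two linear experts suffice. A computable global convergence bound for this algorithm must therefore restrict the data or the initialization.

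The construction has limits. It needs exact arithmetic, because the gate becomes arbitrarily saturated. The gap between the two limiting likelihoods is small per observation, although the limiting predictions at the test input have opposite signs. Theorem 2 uses inputs on very different scales. Finally, the handovers rely on a Newton step computed from the weights at the old point, so the proof does not apply when the M step for the gate is solved exactly. We leave open whether the outcome is decidable in that case.
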